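# A Root Law for the Effective Sample Size in Multi-Source Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

When a classifier for an unlabelled target is trained on many small datasets, one hopes that $s$ relevant sources of size $m$ act like one sample of size $sm$. The bound behind Domain Aggregation Networks expresses this hope through an effective sample size. It also contains one compatibility term per source, which the algorithm drops. We ask how much of the effective sample size can be attained when all these terms are zero but the relevant sources are unknown.

For VC dimension $V$ and enough unlabelled data, the answer is $m\,s^{1/V}$ up to logarithmic factors. It is $m\,s^{1/\lceil V/2\rceil}$ if the relevant sources have exactly the target distribution, and then $m\,s^{1/\lceil D/2\rceil}$ for linear classifiers in $\mathbb R^D$. The first rate is attained without learning any weights, by minimizing the dropped terms over labellings of the target sample.

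## 1 Introduction

Training data often arrive as many small datasets, such as a few dozen characters from each of thousands of writers. Some writers resemble a new user, for whom only unlabelled examples are available. If we knew which $s$ sources were relevant, we could pool their $sm$ examples. Usually relevance has to be judged from the same small datasets.

Wen, Greiner and Schuurmans (2019) address this problem with a bound that charges each source for its loss, its discrepancy from the target, and a term $\eta_{\mathcal H,i}$. This term measures how well one hypothesis can fit source $i$ and the target together. Their Domain Aggregation Network (DARN) drops the $\eta_{\mathcal H,i}$ and learns source weights $\alpha$, rewarding a large *effective sample size* $m/\|\alpha\|_2^2$.

The ideal case for this method is that every $\eta_{\mathcal H,i}$ is zero. However, each term is a separate minimum, so the hypothesis that reconciles one source with the target may fail on another. **How much of the effective sample size can a learner obtain in this ideal case?** Two neighbouring models give opposite answers. If one hypothesis fits all sources, pooling obtains essentially all of it (Hanneke and Kpotufe, 2022). If a constant fraction of the sources is arbitrary, the error has a floor that no number of sources removes (Konstantinov et al., 2020).

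We make three contributions. First, we determine the minimax error, and find that only the $V$-th root of the number of relevant sources counts. Second, we give a parameter-free algorithm that attains this rate, competes with every weight vector on the compatible sources, and tolerates some incompatible ones. Third, we find the exact exponent when the relevant sources equal the target, both for general classes and for linear classifiers. We also show that a polynomial gain is possible with no target data when such sources make up a constant fraction of the total.

Section 2 sets up the problem, and Section 3 presents the rates and algorithms. Section 4 compares them with earlier work. Section 5 treats linear classifiers and learning without target data, and Section 6 concludes. Proofs are in the appendices.

## 2 Background on Domain Aggregation

Let $\mathcal H$ be a class of functions $\mathcal X\to\{0,1\}$ with VC dimension at most $V$, where $V\ge2$. We make the usual measurability assumptions. Write
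$$\mathcal L_P(h,h')=P(h\ne h'),\qquad \mathrm{disc}(P,Q)=\sup_{h,h'\in\mathcal H}|\mathcal L_P(h,h')-\mathcal L_Q(h,h')|.$$

There are $k$ sources $(S_i,f_{S_i})$, each providing a dataset $\hat S_i$ of $m$ iid labelled points. The target $(T,f_T)$ has $f_T\in\mathcal H$ and provides a sample $\hat T$ of $n$ iid unlabelled points. All samples are independent, and a domain's labelling function matters only up to null sets. For $h\in\mathcal H$, define
$$\eta_i(h)=\min_{g\in\mathcal H}\Big(\max_{x\in\hat T}|h(x)-g(x)|+\max_{(x,y)\in\hat S_i}|y-g(x)|\Big).$$

For a fixed probability vector $\alpha$, Theorem 2 of Wen et al. (2019) reads
$$\mathcal L_T(h,f_T)\le\sum_i\alpha_i\big(\mathcal L_{\hat S_i}(h,f_{S_i})+\mathrm{disc}(T,S_i)+2\mathfrak R_{m,i}+\eta_{\mathcal H,i}\big)+\|\alpha\|_2\sqrt{\tfrac{\log(1/\delta)}{2m}},\tag{1}$$
where $\mathfrak R_{m,i}$ is a Rademacher complexity and $\eta_{\mathcal H,i}=\eta_i(f_T)$. DARN minimizes the weighted losses and discrepancies plus $\tau\|\alpha\|_2$, for a parameter $\tau>0$. Our proofs do not use (1).

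Let $[h]$ be the set of hypotheses that agree with $h$ on $\hat T$. If some member of $[h]$ is consistent with $\hat S_i$, then $\eta_i(h)=0$. Otherwise $\eta_i(h)=1$, and we say that source $i$ **refutes** $h$.

**Definition.** Source $i$ is

- *compatible* if some $h_i\in\mathcal H$ has $\mathcal L_T(h_i,f_T)=\mathcal L_{S_i}(h_i,f_{S_i})=0$;
- *$\rho$-relevant* if it is compatible and $\mathrm{disc}(T,S_i)\le\rho$;
- a *copy* if $(S_i,f_{S_i})=(T,f_T)$.

A compatible source has $\eta_{\mathcal H,i}=0$ almost surely. Every copy is $0$-relevant.

## 3 Aggregation by Refutation

### 3.1 Theory

Define the minimax error
$$\mathsf R_V(s,m,n,\rho)=\sup_{\mathcal H}\ \inf_{\hat h}\ \sup\ \mathbb E\,\mathcal L_T(\hat h,f_T).$$
The inner supremum is over instances with any finite number of compatible sources, at least $s$ of which are $\rho$-relevant. The learner knows $\mathcal H$, $s$ and $\rho$, may be randomized, and may output any classifier. Define $\mathsf R^{\rm copy}_V(s,m,n)$ in the same way, with at least $s$ copies.

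**Theorem 1.** *For $m\ge V$, $s,n\ge1$ and $\rho\in[0,1]$,*
$$\mathsf R_V=\tilde\Theta\Big(\rho+\frac1n+\frac1{m\,s^{1/V}}\Big),\qquad \mathsf R^{\rm copy}_V=\tilde\Theta\Big(\frac1n+\frac1{m\,s^{1/\lceil V/2\rceil}}\Big).$$
*Here $\tilde\Theta$ hides powers of $\log(2sm)$ and factors depending only on $V$.*

The last terms remain necessary when $T$ is known and half of the sources are relevant.

**Theorem 2.** *Consider instances with $2s$ compatible sources, of which $s$ are (a) $0$-relevant or (b) copies. Let $t=V$ in case (a) and $t=\lceil V/2\rceil$ in case (b). For all $s,m\ge1$, there is a class of VC dimension at most $V$ on which every learner, even one that knows $T$, has worst-case expected error at least*
$$\frac{t}{120\,m\,s^{1/t}}\quad\text{if }m\ge t,\qquad\qquad \frac38\quad\text{if }m<t.$$

We draw four consequences.

(1) A learner that is told the relevant sources has error $O(V\log(2sm)/(sm))$ on these instances, by pooling them. Without this knowledge, halving the error takes about $2^V$ times as many relevant sources, rather than twice as many.

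(2) With uniform weights on the relevant sources and $h=f_T$, the population DARN objective equals $\tau/\sqrt s$. For $V\ge3$ and fixed $m$ and $\tau$, no learner comes within a constant factor of this value as $s$ grows. This does not contradict (1), whose Rademacher terms do not shrink with $s$.

(3) For fixed $m$, the error $\mathsf R_V(s,m,n,0)$ tends to zero as $s,n\to\infty$ if and only if $m\ge V$.

(4) Sources with zero discrepancy are strictly less useful than copies, although the population DARN objective treats them alike.

### 3.2 Algorithm

Although $\eta_i(f_T)$ is unobservable, $\eta_i(h)$ can be computed for every candidate $h$. We therefore output
$$\hat h\in\arg\min_{h\in\mathcal H}\ \sum_{i=1}^k\eta_i(h).\tag{2}$$
For $\delta\in(0,1)$, put $\ell=V\log(2n+1)+\log(8/\delta)$.

**Theorem 3.** *Suppose at most $b$ sources are incompatible. Let $(t,K)$ be either $(V,\ 34\cdot4^V)$ or $(2V,\ 17\cdot2^{11})$, and let $m\ge t$. Let $\alpha$ be any probability vector supported on compatible sources such that*
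$$\theta:=256\,t\,(b+\ell)\,\|\alpha\|_2^2\le1.$$
*With probability at least $1-\delta$, every solution of (2) satisfies*
$$\mathcal L_T(\hat h,f_T)\le K\Big(\sum_i\alpha_i\,\mathrm{disc}(T,S_i)+\frac\ell n\Big)+\frac{2t}{m}\,\theta^{1/t}.$$

The rule uses none of $\alpha,b,t,\delta$, and the bound does not depend on $k$. With $t=V$, the effective sample size is $m/\|\alpha\|_2^{2/V}$. For $b=0$ and uniform weights on $s$ sources, the last term then matches Theorem 2(a) within a universal constant times $\ell^{1/V}$. The choice $t=2V$ makes every constant universal at the cost of half the exponent.

The root has a simple origin. A wrong hypothesis may be adjustable at a few source points without changing its labels on $\hat T$, and it can be adjusted differently for each source. Isolated mistakes therefore need not refute it, however many sources contain one. If it could almost always be adjusted at $V$ random mistakes at once, the class would shatter $V+1$ points. So refutation comes from $V$ mistakes *within one dataset*. At error $\epsilon$, about $s(m\epsilon/V)^V$ datasets contain that many.

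**Exploiting copies.** With copies, the same argument can be applied from both sides of a pair of hypotheses. Choose one *representative* of each set $[h]$, using only $\hat T$. Say that a tuple of points **blocks** $h$ if no $g\in[h]$ differs from $h$ at all of its points. Given an integer $t$ and a second independent target sample $\hat T'$ of size $n$, proceed as follows.

1. Let $U$ be the set of representatives that no source refutes.
2. For $h,h'\in U$, cut the points of $\hat T'$ in $\{h\ne h'\}$ into consecutive $t$-tuples, discarding any remainder. Write $h\to h'$ if at least as many tuples block $h'$ as block $h$.
3. Output an $h\in U$ minimizing $\mathrm{score}(h)=\max\{\mathcal L_{\hat T'}(h,h'):h'\in U,\ h\to h'\}$.

A large score counts against $h$, because a distant $h'$ with $h\to h'$ should have been refuted if $h$ were correct.

**Theorem 4.** *Suppose all sources are compatible, at least $s$ are copies, and $m\ge V$. Take $t=\lceil V/2\rceil$, or $t=\lfloor V/2\rfloor$ if $\mathcal H$ is closed under negation. There is a constant $C$, depending only on $V$, such that if $s\ge C\ell$, then with probability at least $1-\delta$ the output satisfies*
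$$\mathcal L_T(\hat h,f_T)\le C\Big(\frac\ell n+\frac1m\Big(\frac\ell s\Big)^{1/t}\Big).$$

### 3.3 Complexity

Suppose an oracle returns a hypothesis consistent with a given labelled set, or reports that none exists. The labellings of $\hat T$ can be listed point by point with $2n(n+1)^V$ calls, and each $\eta_i(h)$ costs one call. Rule (2) thus needs $O((n+k)(n+1)^V)$ calls. Like DARN, it is linear in $k$ and never compares two sources. The refinement for copies adds $O(n(n+1)^{2V})$ calls. Both counts are polynomial for fixed $V$ but impractical for large models.

## 4 Related Work

Weighted multi-source bounds go back to Crammer et al. (2008) and Ben-David et al. (2010), who also use a separate joint-error term for each source. The sup-norm form of $\eta$ comes from Cortes et al. (2019). Konstantinov and Lampert (2019) learn weights with an $\ell_2$ penalty, and Mansour et al. (2021) compete with the best mixture, both using labelled target data. For the model studied here, we know of no earlier guarantee that tends to zero at fixed $m$ without target labels or knowledge of the relevant sources.

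The closest lower bounds are those of Hanneke and Kpotufe (2022) and Hanneke and Xu (2026). Their sources share an optimal hypothesis, and the obstruction is label noise: without noise, pooling is nearly optimal. Chakraborty and Maity (2026) study the cost of unknown source biases in parameter estimation. Our instances are noiseless, and we identify the exact exponent, which depends on the VC dimension.

Learning from untrusted batches (Qiao and Valiant, 2018; Jain and Orlitsky, 2020; Konstantinov et al., 2020) allows arbitrary bad sources. Those guarantees need a good majority and retain an error floor at fixed $m$. Theorem 3 shows that compatibility removes both restrictions. Deng and Qiao (2024) use pairwise consistency of datasets for classes in which it implies joint consistency. Our rates arise because this implication fails in general.

Several ingredients are borrowed. Controlling a joint-error term through pseudo-labels is an established heuristic (Saito et al., 2017). Lemma 1 below is a quantitative relative of Matoušek's (2004) fractional Helly theorem for VC classes. The score in Section 3.2 follows estimation by pairwise tests (Birgé, 2006), and Appendix G uses a boosting-style greedy cover. The lower bounds use the limited independence of random polynomials (Joffe, 1974), the neighbourliness of the moment curve (Gale, 1963), and the device of hiding relevant sources among many others (Hanneke and Kpotufe, 2022).

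## 5 Case Studies

### 5.1 Linear Classifiers

**Setup.** Let $\mathcal H$ consist of all functions $\mathbf 1[\langle w,x\rangle+w_0\ge0]$ on $\mathbb R^D$ and their negations, so that $V=D+1$. All sources are compatible, at least $s$ are copies, and $T$ is known.

**Results and Analysis.**

**Theorem 5.** *For $D\ge1$ and $m\ge D+1$, the minimax error is $\tilde\Theta\big(1/(m\,s^{1/\lceil D/2\rceil})\big)$.*

The root law is therefore not confined to artificial classes. In the plane, the full effective sample size $ms$ is attainable. In $\mathbb R^3$, only $m\sqrt s$ is.

### 5.2 No Target Data

**Setup.** Wen et al. take $n=m$. By Theorem 1, the term $1/n$ then prevents any polynomial gain when $k$ is unrestricted. Here we bound $k/s$ and give the learner no target data at all.

**Results and Analysis.**

**Theorem 6.** *Suppose all $k$ sources are compatible, at least $s$ are copies, and $m\ge V$. There is a learner that is given $s$, $\delta$ and the source data, and that with probability at least $1-\delta$ achieves*
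$$\mathcal L_T(\hat h,f_T)\le\frac Cm\Big(\frac ks\Big)^{2/3}\Big(\frac{\log^2(2sm/\delta)}{s}\Big)^{1/(3V)},$$
*whenever the right side is at most $1/m$. The constant $C$ depends only on $V$.*

If the copies make up any fixed fraction of the sources, the error thus falls polynomially in $s$. For fractions up to one half, Theorem 2(b) and Theorem 6 place the best exponent between $1/(3V)$ and $1/\lceil V/2\rceil$. We have not determined it exactly.

## 6 Conclusion and Future Work

When each source is separately compatible with the target, more relevant sources keep helping, but only through a root of their number. The compatibility terms that DARN omits suffice to attain the optimal rate. Our results concern noiseless binary classification. It remains to treat label noise, to decide whether the factor $4^V$ in Theorem 3 is needed at the sharp exponent, and to close the gap in Section 5.2.

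## Appendix A. Standard Tools

**(T1) Sauer's lemma.** A family of VC dimension at most $V$ has at most $\sum_{j\le V}\binom Nj\le(N+1)^V$ traces on $N$ points. For $N\ge V$, the sum is also at most $(eN/V)^V$.

**(T2) Relative deviations** (a consequence of Boucheron et al., 2005, Theorem 5.1). Suppose a family of sets has at most $\Pi$ traces on any $2N$ points. Let $\hat P$ be the empirical measure of $N$ iid draws from $P$. With probability at least $1-\delta$, every set $A$ in the family satisfies
$$P(A)\le2\hat P(A)+u,\qquad \hat P(A)\le2P(A)+u,\qquad u=\tfrac4N\log(8\Pi/\delta).$$

Put $\gamma=8\ell/n$. Applying (T2) to disagreement sets, with $\Pi=(2n+1)^{2V}$, shows that with probability at least $1-\delta/4$,
$$\mathcal L_T(g,h)\le\gamma\quad\text{for all }h\in\mathcal H,\ g\in[h].\tag{3}$$

**(T3) Binomial tails.** For integers $1\le t\le m$,
$$\tfrac12\min(1,m\beta/t)^t\le\Pr[\mathrm{Bin}(m,\beta)\ge t]\le(em\beta/t)^t.$$
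The upper bound is a union bound. The variable $\mathrm{Bin}(m,t/m)$ has median $t$, which gives the lower bound for $\beta\ge t/m$. For smaller $\beta$, retain each of its successes with probability $m\beta/t$, and require the first $t$ to be retained.

**(T4) Two worlds.** Suppose two priors over instances share $T$, and each has a fixed target labelling. Suppose the two labellings disagree on mass $\epsilon$, and the two laws of the data are within total variation distance $1/4$. Then every learner has expected error at least $3\epsilon/8$ on some instance. Indeed, the two errors of any classifier sum to at least $\epsilon$, and the laws have common mass at least $3/4$.

## Appendix B. Proof of Theorem 2

Let $d=t-1$. Set $\epsilon=\frac t{em}(16s)^{-1/t}$ if $m\ge t$, and $\epsilon=1$ otherwise. In both cases,
$$\Pr[\mathrm{Bin}(m,\epsilon)>d]\le1/(16s).\tag{4}$$

**Curves.** Take a prime $Q\ge16st^2$. Let $E=\mathbb F_Q\times\mathbb F_Q^{\mathbb N}$, with the uniform product measure $\mu$. A *curve* is the graph of a polynomial on $\mathbb F_Q$ of degree less than $d$, with coefficients in $\mathbb F_Q^{\mathbb N}$. For $d=0$, only the zero polynomial is allowed.

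Curves are finite, hence $\mu$-null. Any $d$ points of a curve determine it, so the curves have VC dimension at most $d$. With uniform random coefficients, the values at up to $d$ distinct arguments are independent and uniform. Hence $j\le d$ uniform draws from one random curve have a law within total variation distance $t^2/Q$ of $\mu^j$.

**The class.** Let $\mathcal X=\{*\}\cup E_0\cup E_1$. In case (a), $(E_0,\mu_0)$ and $(E_1,\mu_1)$ are disjoint duplicates of $(E,\mu)$. In case (b), both equal $(E,\mu)$. For $y\in\{0,1\}$ and a curve $\Gamma\subset E_{1-y}$, let $h_{y,\Gamma}$ be $0$ at $*$, $1-y$ on $\Gamma$, and $y$ elsewhere. These functions form $\mathcal H$. No shattered set contains $*$.

In case (a), no hypothesis is $1$ somewhere on $E_0$ and $0$ somewhere on $E_1$. A shattered set therefore lies in a single $E_z$. There the sets $\{h=z\}$ are the curves and $E_z$ itself. Adding one set raises the VC dimension by at most one, so it is at most $d+1=V$.

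In case (b), the curves have at most $\sum_{j\le d}\binom{2d+2}j<2^{2d+1}$ traces on $2d+2$ points, and so do their complements. The VC dimension is thus at most $2d+1\le V$.

**The instances.** Let $P_z=(1-\epsilon)\delta_*+\epsilon\mu_z$ and $T=P_0$. There are $s$ sources of each type $z\in\{0,1\}$. A source of type $z$ labels $*$ by $0$ and its other points by $z$. World $y\in\{0,1\}$ is as follows.

- The target labels $*$ by $0$ and almost all other points by $y$.
- Sources of type $y$ have marginal $P_y$.
- Each source $i$ of type $1-y$ has marginal $(1-\epsilon)\delta_*+\epsilon\,\mathrm{Unif}(\Gamma_i)$, for an independent random curve $\Gamma_i\subset E_{1-y}$.

A source of type $1-y$ is compatible through $h_{y,\Gamma_i}$, and a source of type $y$ through any $h_{y,\Gamma}$. Under both $P_0$ and $P_1$, the hypotheses $h_{y,\Gamma}$ and $h_{y',\Gamma'}$ disagree on mass $\epsilon\mathbf 1[y\ne y']$. So sources of type $y$ are $0$-relevant, and in case (b) they are copies.

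Compare either world with the reference law in which, for both $z$, all datasets of type $z$ are drawn from $P_z$. By (4) and the property of random curves, the total variation distance is at most $s\big(1/(16s)+t^2/Q\big)\le1/8$. Hence the two worlds are within $1/4$ of each other. Now (T4) gives error at least $3\epsilon/8$, and $3/(128e)>1/120$. ∎

## Appendix C. Proof of Theorem 3

Throughout this appendix, $(t,p)$ is either $(V,\ 4^{-V}/2)$ or $(2V,\ 2^{-11})$, so that $K=17/p$.

**Lemma 1.** *Let $(E,\mu)$ be a probability space, and let $\mathcal A$ be a family of sets of measure at most $p$. Suppose $\mathcal A\cup\{E\}$ has VC dimension at most $V$. Let $q$ be the probability that no member of $\mathcal A$ contains all of $t$ iid points. Then $q\ge1/(4t)$.*

*Proof.* Given iid points $x_1,\dots,x_N$, the trace of $A$ is $\{j:x_j\in A\}$. Call $I\subseteq[N]$ *covered* if it is contained in the trace of a member of $\mathcal A$. Conditionally on $(x_j)_{j\in I}$, we may fix such a member. It contains each remaining point with probability at most $p$.

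*Case $t=V$.* Take $N=V+1$. For $I\subsetneq[N]$, the probability that $I$ is covered but is not itself a trace is at most $(N-|I|)p$. These bounds sum to $N2^Vp$.

Suppose every $V$-subset is covered and none of these exceptional events occurs. Then every proper subset is a trace. Since $E$ has trace $[N]$, the $V+1$ points are shattered, which is impossible. Thus $Nq+N2^Vp\ge1$, and
$$q\ge\frac1{V+1}-2^{-V-1}\ge\frac1{2(V+1)}\ge\frac1{4V}.$$

*Case $t=2V$.* Take $N=1024V$. By Markov's inequality, a given $t$-subset lies in a trace of size at most $2t$ with probability at least $1-q-Np/t=3/4-q$. Each such trace contains at most $\binom{2t}t\le16^V$ subsets of size $t$. By (T1) and $\binom Nt\ge512^{2V}$,
$$\frac34-q\le\frac{16^V(1024e)^V}{512^{2V}}=\Big(\frac e{16}\Big)^V\le\frac14.$$
So $q\ge1/2$. ∎

**Lemma 2.** *Fix $\hat T$ satisfying (3), and let $m\ge t$. Suppose $h\in\mathcal H$ has $\mathcal L_T(h,f_T)\ge\epsilon\ge2(\rho+\gamma)/p$. Then each $\rho$-relevant source refutes $h$ with probability at least*
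$$\frac1{8t}\min\Big(1,\frac{m\epsilon}{2t}\Big)^t.$$

*Proof.* Let $h_i$ witness the compatibility of the source, and let $E=\{h\ne h_i\}$. Then $S_i(E)\ge\epsilon-\rho\ge\epsilon/2$. Put
$$\mu=S_i(\cdot\mid E),\qquad\mathcal A=\{E\cap\{g\ne h\}:g\in[h]\}.$$
For $g\in[h]$ we have $S_i(g\ne h)\le\gamma+\rho$, so members of $\mathcal A$ have $\mu$-measure at most $p$. The family $\mathcal A\cup\{E\}$ is contained in $\{E\cap\{g\ne h\}:g\in\mathcal H\}$, so its VC dimension is at most $V$.

By (T3), $\hat S_i$ has at least $t$ points in $E$ with probability at least $\frac12\min(1,m\epsilon/(2t))^t$. Given this, the first $t$ are iid from $\mu$. By Lemma 1, no member of $\mathcal A$ contains them all with probability at least $1/(4t)$. Their labels agree with $h_i$ and so differ from $h$. On this event, no $g\in[h]$ is consistent with $\hat S_i$. ∎

*Proof of the theorem.* Let $\bar\rho=\sum_i\alpha_i\,\mathrm{disc}(T,S_i)$ and $\rho=2\bar\rho$. By Markov's inequality, the $\rho$-relevant sources carry weight at least $1/2$. By Cauchy–Schwarz, there are at least $1/(4\|\alpha\|_2^2)$ of them. Set
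$$\epsilon=\frac{2(\rho+\gamma)}p+\frac{2t}m\theta^{1/t}.$$

Condition on $\hat T$ satisfying (3), and fix a representative $h$ with error at least $\epsilon$. The $\rho$-relevant sources refute $h$ independently, each with probability at least $\theta/(8t)$ by Lemma 2. The expected number of refutations is therefore at least $8(b+\ell)$. By the Chernoff bound, there are more than $b$ of them except with probability $e^{-\ell}$. A union bound over the at most $(n+1)^V$ representatives costs at most $\delta/8$.

Almost surely $\sum_i\eta_i(f_T)\le b$, so $\sum_i\eta_i(\hat h)\le b$. Each $\eta_i$ is constant on $[\hat h]$, so the representative of $[\hat h]$ has error less than $\epsilon$. By (3),
$$\mathcal L_T(\hat h,f_T)\le\epsilon+\gamma\le\frac{17}p\Big(\bar\rho+\frac\ell n\Big)+\frac{2t}m\theta^{1/t}.\qquad∎$$

## Appendix D. Proof of Theorem 4

Fix $\hat T$ satisfying (3). With $t$ as in the theorem, put $q=4^{-t-1}$ and $p'=q/(4(t+1))$.

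**Lemma 3.** *Let $h,h'\in\mathcal H$ and $E=\{h\ne h'\}$, with $\gamma/p'\le T(E)\le1/2$. For $f\in\{h,h'\}$, let $q_f$ be the probability that $t$ iid points from $T(\cdot\mid E)$ block $f$. Then $\max(q_h,q_{h'})\ge q$.*

*Proof.* Independently draw $x_1,\dots,x_{2t+1}$ from $T(\cdot\mid E)$ and $x_0$ from $T(\cdot\mid E^c)$. For $f\in\{h,h'\}$ and $I\subseteq[2t+1]$ with $|I|\le t$, say that $(f,I)$ *succeeds* if, on these $2t+2$ points, some $g\in[f]$ differs from $f$ exactly at the indices in $I$.

The points indexed by $I$ block $f$ with probability at most $q_f$. If they do not, fix a $g\in[f]$ that differs from $f$ on all of them. By (3), it differs from $f$ at each remaining point with probability at most $p'$. So $(f,I)$ fails with probability at most $q_f+(2t+2)p'$.

Suppose all $2\cdot4^t$ pairs succeed. The hypotheses $h$ and $h'$ are opposite on $x_1,\dots,x_{2t+1}$, so every labelling of these points is within Hamming distance $t$ of one of them. The points are therefore shattered, by hypotheses that all agree at $x_0$. If $\mathcal H$ is closed under negation, all $2t+2$ points are shattered. For either choice of $t$, this contradicts the bound on the VC dimension. Hence
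$$1\le4^t(q_h+q_{h'})+2\cdot4^t(2t+2)p'=4^t(q_h+q_{h'})+\tfrac14,$$
which implies the claim. ∎

*Proof of the theorem.* Let $\epsilon=C_1\big(\ell/n+(\ell/s)^{1/t}/m\big)$, where $C_1$ is large in terms of $V$, and take $C$ large in terms of $C_1$ and $V$. We may assume $\epsilon\le1/2$. Then $\gamma\le p'\epsilon$ and $\gamma\le4^{-V}/16$.

Let $h_0$ represent $[f_T]$. Almost surely $h_0\in U$. For a representative $h$, put $e_h=\mathcal L_T(h,h_0)$ and $\hat e_h=\mathcal L_{\hat T'}(h,h_0)$. We claim that the following both hold, except with probability $2e^{-\ell}$.

(i) If $e_h\ge\epsilon$, then $\hat e_h\ge e_h/2$. If $e_h<\epsilon$, then $\hat e_h\le2\epsilon$.

(ii) If $e_h\ge\epsilon$, then it is not the case that $h\in U$ and $h_0\to h$.

By the Chernoff bound, (i) fails with probability at most $e^{-n\epsilon/8}\le e^{-\ell}$. For (ii), let $E=\{h\ne h_0\}$, define $q_h$ and $q_{h_0}$ as in Lemma 3, and consider three cases.

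*Case $e_h>1/2$.* The error of $h$ is at least $1/4$. Apply Lemma 2 with tuple size $V$ and $\rho=0$. Since $m\ge V$, each copy refutes $h$ with probability at least $8^{-V}/(8V)\ge\ell/s$. So $\Pr[h\in U]\le e^{-\ell}$.

*Case $e_h\le1/2$ and $q_h\ge q/2$.* By (3), $f_T$ and $h_0$ disagree somewhere on a random $t$-tuple from $T(\cdot\mid E)$ with probability at most $tp'\le q/4$. A tuple in a dataset that blocks $h$ and is labelled by $h_0$ refutes $h$. By (T3), each copy refutes $h$ with probability at least
$$\tfrac q8\min(1,m\epsilon/t)^t\ge\ell/s.$$
Again $\Pr[h\in U]\le e^{-\ell}$.

*Case $e_h\le1/2$ and $q_h<q/2$.* Lemma 3 gives $q_{h_0}\ge q$. Condition on which points of $\hat T'$ lie in $E$. When (i) holds, they form $J\ge\lfloor n\epsilon/(2t)\rfloor$ iid tuples. Hoeffding's inequality, applied to the difference of the two blocking indicators, bounds the probability of $h_0\to h$ by $e^{-Jq^2/8}\le e^{-\ell}$.

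This proves the claim. A union bound over representatives costs at most $\delta/4$. By (i) and (ii), $\mathrm{score}(h_0)\le2\epsilon$, and hence $\mathrm{score}(\hat h)\le2\epsilon$. At least one of $h_0\to\hat h$ and $\hat h\to h_0$ holds, so $\hat e_{\hat h}\le2\epsilon$. Then (i) gives $e_{\hat h}\le4\epsilon$, and the error of $\hat h$ is at most $4\epsilon+\gamma$. ∎

## Appendix E. Proof of Theorem 1

**Upper bounds.** The case $n=1$ is trivial. Otherwise use $\min(n,sm)$ target points, split into two equal parts for copies, and take $\delta=1/(2sm)$. Then $\ell=O(V\log(2sm))$. If $s\ge C\ell$ for a large constant $C=C(V)$, apply Theorem 3 with uniform weights on $s$ relevant sources, or Theorem 4.

Suppose instead that $s<C\ell$, and fix a relevant source $i$. The output of either algorithm agrees on $\hat T$ with some $g$ consistent with $\hat S_i$. By (3) and (T2), with probability at least $1-\delta$ its error is at most
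$$\gamma+\rho+\mathcal L_{S_i}(g,h_i)\le\gamma+\rho+O\big(V\log(2sm)/m\big),$$
with $\rho=0$ for copies. This suffices because $s$ is at most logarithmic.

**Lower bounds.** It is enough to obtain each term separately. Theorem 2 supplies the terms involving $s$.

For the term $\rho$, let $\mathcal X=\{*,x\}$ and $\mathcal H=\{0,\mathbf 1_{\{x\}}\}$. Give $x$ target mass $\rho$, and concentrate all sources on $*$. The data are independent of $f_T(x)$, so the minimax error is at least $\rho/2$.

For the term $1/n$, we use copies. Let $r=8sm+1$, $\epsilon=1/(4n)$ and
$$\mathcal X=\{*\}\cup\{(u,v):1\le u<v\le r\}.$$
For distinct $a,c\in[r]$, let $h_{a,c}(*)=0$ and
$$h_{a,c}(u,v)=1\iff u=c\ \text{ or }\ (u=a\text{ and }v\ne c).$$

This class has VC dimension at most $2$. Indeed, three shattered points can all be labelled $1$, so two of them have the form $(u,v)$ and $(u,v')$. Only $h_{u,v}$ labels these two points $0$ and $1$ respectively, which fixes the label of the third.

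Assign each pair independently to a uniformly random one of its two endpoints, called its *owner*. Let $f(u,v)=1$ if $u$ is the owner, and let $f=0$ otherwise and at $*$. Let $T_a$ put mass $\epsilon/(r-1)$ on each pair owned by $a$, and the remaining mass on $*$. For every $a$, include $s$ sources $(T_a,f)$. The target is $(T_a,f)$ for a uniformly random $a$.

If $c$ owns $\{a,c\}$, then $h_{a,c}=f$ on every pair owned by $a$ or $c$. So all sources are compatible, and $s$ of them are copies.

Fix a pair $\{a,c\}$ and the owners of all other pairs. Compare the event that $a$ owns this pair and is the target with the corresponding event for $c$. Each has probability $1/(2r)$, and they give the pair opposite labels. The two laws of the data are within total variation distance
$$\frac{2sm\epsilon}{r-1}+n\epsilon\le\frac12.$$
The two conditional probabilities of misclassifying the pair thus sum to at least $1/2$. Summing over pairs, the expected error is at least
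$$\binom r2\cdot\frac1{2r}\cdot\frac\epsilon{r-1}\cdot\frac12=\frac1{32n}.\qquad∎$$

## Appendix F. Proof of Theorem 5

Let $t=\lceil D/2\rceil=\lfloor V/2\rfloor$. The class is closed under negation, and the learner can sample from $T$. The upper bound therefore follows from Theorem 4 as in Appendix E.

For the lower bound, let $d=t-1$ and take $\epsilon$ as in Appendix B. Embed $\mathbb R$ by $x\mapsto(x,x^2,\dots,x^D)$. Let $\mu$ be uniform on $[0,1]$, and let $*=2$. For $A\subset[0,1]$ with $|A|\le d$, put $\pi_A(x)=\prod_{a\in A}(x-a)^2$ and
$$h_{0,A}(x)=\mathbf 1[\pi_A(x)\le0],\qquad h_{1,A}(x)=\mathbf 1[(3/2-x)\pi_A(x)>0].$$
Both are linear classifiers, since $2d+1\le D$. The function $h_{y,A}$ is $0$ at $*$, $1-y$ on $A$, and $y$ on $[0,1]\setminus A$.

A *decoy* of type $z$ draws a set $A$ of $d$ iid points from $\mu$ and has marginal $(1-\epsilon)\delta_*+\epsilon\,\mathrm{Unif}(A)$. It labels $A$ by $z$ and $*$ by $0$. If $d=0$, its marginal is $\delta_*$. The reference law has, for each type, $s$ groups of $M=\lceil128e^ds^2\rceil$ independent decoys.

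In world $y$, let $T=(1-\epsilon)\delta_*+\epsilon\mu$ and $f_T=h_{y,\emptyset}$. In each group of type $y$, replace a uniformly chosen decoy by a copy. Sources of type $y$ are compatible through $h_{y,\emptyset}$, and the others through $h_{y,A}$.

Let $F$ be the law of the dataset of a type-$y$ decoy. Let $P'$ be the law of a copy's dataset, conditioned on having at most $d$ points in $[0,1]$. By (4), conditioning all $s$ copies in this way changes the data law by at most $1/16$ in total variation.

When a decoy draws $j\le d$ points from $A$, they are distinct with probability at least $d!/d^d\ge e^{-d}$, and in that case their law is $\mu^j$. Hence $dP'/dF\le2e^d$. This also holds for $d=0$, where $P'=F$.

Relative to $F^M$, a group with one planted draw from $P'$ has density
$$\frac1M\sum_{j=1}^M\frac{dP'}{dF}(Z_j).$$
This density has variance at most $2e^d/M$, so the group's total variation distance is at most $\frac12\sqrt{2e^d/M}\le1/(16s)$. Each world is therefore within $1/8$ of the reference law. Now (T4) gives error at least $t/(120\,m\,s^{1/t})$. ∎

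## Appendix G. Proof of Theorem 6

Let $N=sm$, $p=4^{-V}/2$ and $J=\lceil(2/p)\log(2N)\rceil$. For a large constant $C_1=C_1(V)$, set
$$\Lambda=C_1\log^2(2N/\delta),\quad \sigma=(\Lambda/s)^{1/V},\quad \epsilon=V\sigma/m,\quad \lambda=(40V\sigma k^2/s^2)^{1/3}.$$
We prove that the error is at most $6\lambda/m$ whenever $6\lambda\le1$. In that case $\sigma\le1$ and $N\epsilon\ge\Lambda\ge J\ge2/p$.

Call a set $G$ of $s$ datasets *plausible* if it has the following two properties.

(P1) For every $i\in[k]$, some hypothesis is consistent with $\hat S_i$ and with all of $G$.

(P2) Whenever $\mathcal F\subseteq\mathcal H$ contains a consistent hypothesis for each dataset in $G$, there are $g_1,\dots,g_J\in\mathcal F$ that are simultaneously wrong on at most $5V\sigma s$ examples of $G$.

**Step 1: a fixed set $G^*$ of $s$ copies is plausible with probability at least $1-2\delta/3$.** Compatibility gives (P1) almost surely.

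For (P2), Haussler's (1995) packing bound gives a set $\mathcal H_0\subseteq\mathcal H$ of size at most $e(V+1)(2eN)^V$ such that every hypothesis is within $\mathcal L_T$-distance $1/N$ of a member. A *region* is the common error set of at most $J$ members of $\mathcal H_0$, with the empty list giving $\mathcal X$. There are at most $(|\mathcal H_0|+1)^J$ regions.

Fix a region $B$ with $T(B)\ge\epsilon$. Call a dataset *useful* for $B$ if every hypothesis consistent with it is correct on more than a fraction $p$ of the $T$-mass of $B$. Apply Lemma 1, with $t=V$, to those sets $B\cap\{g=f_T\}$ that have relative mass at most $p$. Its VC condition holds because $g=f_T$ gives $B$ itself.

Together with (T3), this shows that each copy is useful for $B$ with probability at least $\sigma^V/(8V)$. So $G^*$ contains a useful dataset except with probability $e^{-\Lambda/(8V)}$. For large $C_1$, this holds for all such regions with probability at least $1-\delta/3$.

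Given $\mathcal F$ as in (P2), start from $B=\mathcal X$. While $T(B)\ge\epsilon$, choose $g\in\mathcal F$ consistent with a dataset useful for $B$. Intersect $B$ with the error set of the nearest member of $\mathcal H_0$ to $g$. The new mass is at most
$$(1-p)T(B)+1/N\le(1-p/2)T(B).$$
Since $(1-p/2)^J\le1/(2N)<\epsilon$, the process stops within $J$ steps. Pad the list by repetition.

The chosen hypotheses have a common error set of mass at most $\epsilon+J/N\le2\epsilon$. Apply (T2) with $\Pi=(2N+1)^{VJ}$. With probability at least $1-\delta/3$, every such set contains at most $4N\epsilon+\Lambda\le5V\sigma s$ examples of $G^*$. This proves (P2).

**Step 2: a classifier for a list $G_1,\dots,G_r$ of plausible sets.** For each $(a,c)\in[r]^2$, apply (P2) for $G_c$ to the hypotheses consistent with all of $G_a$. Property (P1) for $G_a$ permits this. The $rJ$ hypotheses obtained for a given $a$ form *committee* $a$. Predict with the first unanimous committee, and predict $0$ if there is none.

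On examples of $G_c$, committee $c$ is unanimous and correct. A mistake there requires some committee to be unanimously wrong, which happens on at most $5V\sigma s$ examples per committee. So the classifier errs on at most $5Vr^2\sigma s$ datasets in $\bigcup_cG_c$.

**Step 3: building the list.** Begin with the empty list. While the current classifier errs on more than $\lambda s$ datasets of some plausible set, append that set and rebuild the classifier.

Put $r_0=2k/(\lambda s)$, so that $5Vr_0^2\sigma=\lambda/2$. As long as the list has length at most $r_0$, Step 2 shows that the next appended set contributes more than $\lambda s/2$ new datasets. There are only $k$ datasets, so by induction the length never exceeds $r_0$. The process therefore stops, and the final classifier $\hat h$ errs on at most $\lambda s$ datasets of $G^*$.

**Step 4: generalization.** Treat the $s$ datasets of $G^*$ as iid observations. Consider the events "the dataset contains a mistake of $h$", where $h$ ranges over classifiers built from $r\le r_0$ committees of size $rJ$. On any $2s$ datasets, these events have at most $(r_0+1)(2N+1)^{Vr_0^2J}$ traces.

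Write $L=\mathcal L_T(\hat h,f_T)$. By (T2), with probability at least $1-\delta/3$,
$$1-(1-L)^m\le2\lambda+r_0^2\Lambda/s\le2\lambda+r_0^2\sigma\le3\lambda\le\tfrac12.$$
Hence $mL\le-\log(1-3\lambda)\le6\lambda$. ∎
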